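# Exact Subspace Clustering via Thresholding with a Bounded Number of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neighbors the thresholding-based subspace clustering (TSC) algorithm of Heckel and Bölcskei needs in order to cluster every point correctly. For $n$ points per $d$-dimensional subspace, their guarantee requires on the order of $(12\pi)^{d}\log n$ neighbors and noiseless data. We show that a bounded number $q$ suffices whenever $\log n=O(d)$, and we find the exact threshold for each $q$. Under an affinity condition that permits intersecting subspaces and constant affinity, TSC succeeds if $n^{1/d}$ stays below an explicit algebraic number $\beta_q$ and fails if it stays above. Three neighbors suffice up to $n=1.17^d$, and $\beta_q^2\sim 2^q/(q+1)$. We also obtain the exact polynomial exponent of the probability that a cluster splits. All results persist under additive noise, whose energy may exceed that of the signal.

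## 1 Introduction

Many high-dimensional data sets, such as face images or feature trajectories in video, lie close to a union of low-dimensional subspaces. Subspace clustering is the task of sorting the points by subspace [2]. We study it in the semi-random model of [1, 3]. The data set $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_L\subset\mathbb R^m$ has $N$ points, and $\mathcal X_\ell$ consists of

$$\mathbf x_j^{(\ell)}=\mathbf U^{(\ell)}\mathbf a_j^{(\ell)}+\mathbf e_j^{(\ell)},\qquad j=1,\dots,n_\ell. \tag{1}$$

Here $\mathbf U^{(\ell)}$ is an orthonormal basis of a deterministic $d_\ell$-dimensional subspace $S_\ell$, the vector $\mathbf a_j^{(\ell)}$ is uniform on $\mathbb S^{d_\ell-1}$, and $\mathbf e_j^{(\ell)}\sim\mathcal N(\mathbf 0,(\sigma^2/m)\mathbf I_m)$. All these vectors are independent.

TSC [1] joins each point to the $q$ points most correlated with it and clusters the resulting graph. It is exact if no edge joins different sets $\mathcal X_\ell$ and each $\mathcal X_\ell$ is connected. Connectivity is the costly requirement. The main results of Heckel and Bölcskei [1, Theorems 1 and 2] establish it for $\sigma=0$ and $q$ above $6(12\pi)^{d_{\max}-1}\log n_{\max}$, and hence only for sample sizes exponential in the dimension. On the basis of experiments, they suggest that the factor in front of $\log n_{\max}$ may actually decrease with the dimension.

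**Contributions:** We settle the connectivity question for every fixed $q$ when the dimensions are at least of order $\log n$. The probability that the $q$-nearest neighbor graph of one cluster is disconnected equals, up to a factor $n^{o(1)}$,

$$\min\Big\{1,\;n^{q+1}\big[(1-t)^q(1+qt)\big]^{d/2}\Big\},\qquad t=\sqrt{1-n^{-2/d}} .$$

This gives a guarantee of zero clustering error with boundedly many neighbors, a matching converse, and a sharp threshold for each $q$. The sample sizes need not be large relative to the dimensions. The same statements hold for noisy data, for which [1] only excludes edges between different clusters.

**Relation to previous work:** Lipor et al. [4, Theorem 4.5] extend the connectivity result of [1] to perturbed inner products, with $q\ge4(24\pi)^{d-1}\gamma\log n$ and $\gamma>1$. The strongest dimension-free result we know is due to Hu [5]. It says that the fixed-radius graph on the sphere becomes connected at average degree $\log n+O(1)$, uniformly in $d\ge3$. This implies that $O(\log n)$ nearest neighbors suffice. Comparison with a fixed-radius graph cannot give less, because that graph then has isolated vertices.

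In the plane, order $\log n$ neighbors are necessary [6]. For a complete graph with independent edge lengths, Cooper and Frieze [7] show that three suffice. Our thresholds describe how the required number grows from three as the geometry begins to matter.

Several ingredients of the proof have precedents. The link between Gram determinants and subgraph probabilities on the sphere appears in [8]. Excluding small components and then bridging large ones with additional points is a standard plan, followed in [5], which also has a cap overlap bound like (11). Nearest neighbor graphs can lose edges when points are added, so we carry out the bridging by counting bottlenecks, in the spirit of [9]. We also use the Erdős–Tetali bound on disjoint occurrences [10].

**Outline of the paper:** Section 2 recalls the algorithm. Sections 3 and 4 treat noiseless and noisy data, and Section 5 compares our conditions with earlier ones. The proofs are in the appendices.

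**Notation:** The subscripts $\min$ and $\max$ refer to extrema over $\ell$, and $\log$ is the natural logarithm. We write $\mu$ for the uniform probability measure on $\mathbb S^{d-1}$, and $\psi(u)=\mu\{\mathbf z:|\langle\mathbf z,\mathbf a\rangle|\ge u\}$ for any unit vector $\mathbf a$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of the sample size. As in [1],

$$\operatorname{aff}_\infty(S_k,S_\ell)=\|\mathbf U^{(k)T}\mathbf U^{(\ell)}\|_{2\to2},\qquad \operatorname{aff}(S_k,S_\ell)=\frac{\|\mathbf U^{(k)T}\mathbf U^{(\ell)}\|_F}{\sqrt{\min(d_k,d_\ell)}} .$$

## 2 The TSC algorithm

**TSC algorithm** [1]. The input is $\mathcal X$ and an integer $q$.

**Step 1:** For each $\mathbf x_j$, select the $q$ other points $\mathbf x_i$ for which $|\langle\mathbf x_i,\mathbf x_j\rangle|$ is largest.

**Step 2:** Form the graph $G$ in which two points are adjacent if at least one selects the other. Give the edges positive weights.

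**Step 3:** Let $\hat L$ be the multiplicity of the eigenvalue $0$ of the normalized Laplacian of $G$. Run normalized spectral clustering with $\hat L$ clusters.

Whatever the weights, the output is the set of connected components of $G$ [13, Prop. 4]. Accordingly, TSC *succeeds* if these components are exactly $\mathcal X_1,\dots,\mathcal X_L$. In that case $\hat L=L$, so our positive results also hold when $L$ is supplied to the algorithm. An edge between different sets $\mathcal X_\ell$ is called a *false connection*.

## 3 Performance results for the noiseless case

We consider sequences of instances of (1) with $n_{\min}\to\infty$. Throughout the paper we assume that, for an arbitrarily large constant $\Lambda>1$,

$$N\le n_{\min}^{\Lambda}\qquad\text{and}\qquad n_\ell\le\Lambda^{d_\ell}\quad\text{for all }\ell. \tag{2}$$

Define

$$t(n,d)=\sqrt{1-n^{-2/d}},\qquad D_q(u)=(1-u)^q(1+qu),\qquad \Phi_q(n,d)=n^{q+1}D_q(t(n,d))^{d/2}. \tag{3}$$

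**Theorem 1.** *Let $\sigma=0$. Fix an integer $q_0\ge3$ and constants $\gamma>0$ and $\rho,\eta\in(0,1)$, and let $q\in[q_0,n_{\min}^\rho]$. Set*

$$\alpha_{k\ell}=\min\Big\{\operatorname{aff}_\infty(S_k,S_\ell),\ \operatorname{aff}(S_k,S_\ell)+\operatorname{aff}_\infty(S_k,S_\ell)\sqrt{2(\gamma+2)(\log N)/d_k}\Big\}.$$

*If*

$$\alpha_{k\ell}\le(1-\eta)\,\frac{t(n_\ell/q,d_\ell)}{t(N^{\gamma+2},d_\ell)}\qquad\text{for all }k\ne\ell, \tag{4}$$

*then TSC succeeds with probability at least*

$$1-N^{o(1)}\Big(N^{-\gamma}+\sum_{\ell=1}^L\Phi_{q_0}(n_\ell,d_\ell)\Big). \tag{5}$$

A constant $q_0=q_0(\Lambda,\gamma)$ makes the sum in (5) smaller than $N^{-\gamma}$ (see Appendix D). By the concavity noted in Appendix E, condition (4) holds whenever

$$\alpha_{k\ell}\le(1-\eta)\sqrt{\frac{\log(n_\ell/q)}{(\gamma+2)\log N}}. \tag{6}$$

The right-hand side of (6) is bounded below by a positive constant. Since $\operatorname{aff}_\infty\le\sqrt{d_k}\operatorname{aff}$, the hypothesis $\operatorname{aff}\le1/(15\log N)$ of [1, Theorem 2] forces $\alpha_{k\ell}\to0$ and therefore implies (4).

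The sum in (5) cannot be improved.

**Theorem 2.** *Let $\sigma=0$ and fix $q\ge1$. For any arrangement of the subspaces, TSC succeeds with probability at most*

$$\Big(1+N^{-o(1)}\sum_{\ell=1}^L\Phi_q(n_\ell,d_\ell)\Big)^{-1}.$$

Together, the two theorems give a sharp threshold. For $q\ge3$, let $u_q$ be the unique solution in $(0,1)$ of

$$(1-u^2)(1+u)^q=1+qu, \tag{7}$$

and put $\beta_q=(1-u_q^2)^{-1/2}$. Put $\beta_1=\beta_2=1$.

**Corollary 1.** *Let $\sigma=0$, $n_\ell=n$, $d_\ell=d$, and $L=n^{o(1)}$. Fix $q\ge 1$ and assume (4) for some $\gamma,\eta>0$. The probability that TSC succeeds tends to $1$ if $\limsup n^{1/d}<\beta_q$, and to $0$ if $\liminf n^{1/d}>\beta_q$. Moreover, $\beta_q^2\sim2^q/(q+1)$ as $q\to\infty$.*

| $q$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| $\beta_q$ (rounded) | 1.172 | 1.54 | 2.08 | 2.82 | 9.54 |

When $(\log n)/d$ is a large constant, the least admissible $q$ is thus about $\frac{2}{d\log2}\log n$. In this regime the factor in front of $\log n$ does decrease with $d$, as suggested in [1]. For example, when $n=100^d$, the least admissible value is $q=18$, whereas [1] asks for more than $37^{d-1}$ neighbors.

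When $\log n=o(d)$, we have $\Phi_q=n^{-(q+1)(q-2)/2+o(1)}$. A given cluster then splits with probability $n^{-2+o(1)}$ for $q=3$, and with probability $n^{-o(1)}$ for $q=2$.

The intuition behind $\Phi_q$ is as follows. A point has correlation about $t=t(n,d)$ with its nearest neighbors. A set of $q+1$ points can become a component if all its pairwise correlations reach $t$. Its Gram determinant is then about $D_q(t)$, and such a configuration has probability about $D_q(t)^{d/2}$. So $\Phi_q$ is roughly the expected number of these cliques. The main work in the proof is to show that no other way of disconnecting the graph is more likely.

## 4 Impact of noise

As in [1, Theorem 3], Step 1 is applied to the noisy points without normalizing them.

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 remain true if the assumption $\sigma=0$ is replaced by*

$$\sigma(1+\sigma)\sqrt{d_{\max}/m}\to0. \tag{8}$$

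The hypothesis of [1, Theorem 3] requires the left-hand side of (8) to be at most $1/(15\sqrt{\log N})$, and its conclusion is the absence of false connections. Theorem 3 allows more noise and yields zero clustering error. In particular, $\sigma$ may diverge if $m/d_{\max}$ grows fast enough.

## 5 Comparison with other guarantees

Li and Gu [12] bound the fraction of points misclassified by a fixed-threshold variant of TSC. Wang et al. [11] prove exact recovery for the K-subspaces method with a spectral initialization. Their assumptions include noiseless data, affinity at most $1/2$, $d_{\min}\gtrsim\log^3N$, and $n_{\min}\gtrsim d_{\max}$. For $N=n_{\min}^{1+o(1)}$ and $d_{\min}/\log N\to\infty$, condition (6) shows that TSC with $q=3$ is exact at every fixed affinity below $1/\sqrt2$, also under noise.

Our sharpness claims concern the number of neighbors. Conditions (4) and (8) are only claimed to be sufficient. The results are asymptotic, and they do not cover $(\log n)/d\to\infty$, which includes the fixed-dimension setting of [1, Theorem 1].

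## Appendix A: Proof of Theorems 1–3

We state the connectivity result in a form that accommodates noise. Let $n\to\infty$ with $n\le\Lambda^d$, and write $t=t(n,d)$. A *point* is a pair $\xi=(\mathbf a,e)$, where $\mathbf a\sim\mu$ and $e$ is an independent mark with any distribution. Let $\nu$ be the law of $\xi$. Let $\kappa$ be a symmetric measurable *similarity* such that

$$\big|\kappa(\xi,\xi')-|\langle\mathbf a,\mathbf a'\rangle|\big|\le\delta\quad\text{for all }\xi,\xi',\qquad\text{where }\delta=o(t). \tag{9}$$

Assume that $\kappa(\xi,\cdot)$ has an atomless distribution for almost every $\xi$. Given $n'$ independent points, draw an *arc* from each to the $q$ other points most similar to it. Let $H_{n'}$ be the underlying undirected graph.

**Lemma 1.** *Fix $q$.*

*(a) If $q\ge3$, then $\mathrm P[H_n\text{ is disconnected}]\le n^{o(1)}\Phi_q(n,d)$.*

*(b) If $q\ge1$, then $\mathrm P[H_n\text{ is connected}]\le(1+n^{-o(1)}\Phi_q(n,d))^{-1}$.*

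The two parts are proven in Appendices B and C. Since the lemma holds along every admissible sequence, its $o(1)$ terms are uniform when it is applied to the $L$ clusters. We use the estimates of Appendix E freely, as well as the bounds $n^{-q^2/2}\le\Phi_q\le n$ from Appendix D.

We now derive the theorems under (8), which includes $\sigma=0$.

**Step 1: the noise.** Let $\omega\to\infty$ slowly and $b=\sqrt{\omega\log N}$. By Gaussian tail bounds, w.o.p. every noise vector $\mathbf e$ satisfies $\|\mathbf e\|\le\sigma(1+b/\sqrt m)$ and $|\langle\mathbf e,\mathbf z\rangle|\le\sigma b\|\mathbf z\|/\sqrt m$, where $\mathbf z$ is any noiseless data point or any other noise vector. By (2), $\log N=O(m)$. Hence the noise changes each inner product between distinct points by at most

$$\delta=C\omega\,\sigma(1+\sigma)\sqrt{(\log N)/m}.$$

For $\omega$ growing slowly enough, (8) gives $\delta=o(t(n_\ell,d_\ell))$ uniformly in $\ell$.

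Within a cluster, let $\kappa$ be $|\langle\mathbf x,\mathbf x'\rangle|$ clipped to the interval of radius $\delta$ around $|\langle\mathbf a,\mathbf a'\rangle|$. This similarity satisfies the assumptions of Lemma 1, and w.o.p. no clipping occurs.

**Step 2: false connections.** Put $t^*=t(n_\ell/q,d_\ell)$. By Appendix E,

$$n_\ell\,\psi((1-\eta/2)t^*)\ge n_\ell^{1-o(1)}(q/n_\ell)^{1-\eta/2}\ge q\,n_\ell^{(1-\rho)\eta/2-o(1)}.$$

By Chernoff's bound, w.o.p. each point of $\mathcal X_\ell$ has noiseless absolute inner product at least $(1-\eta/2)t^*$ with at least $q$ other points of $\mathcal X_\ell$.

For $k\ne\ell$, put $\mathbf B=\mathbf U^{(\ell)T}\mathbf U^{(k)}$. The function $\mathbf a\mapsto\|\mathbf B\mathbf a\|$ has mean at most $\operatorname{aff}(S_k,S_\ell)$ and Lipschitz constant $\operatorname{aff}_\infty(S_k,S_\ell)$. A $1$-Lipschitz function on $\mathbb S^{d-1}$ exceeds its mean by $x$ with probability at most $e^{-(d-2)x^2/2}$ [15]. Therefore each of the inequalities

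$$\|\mathbf B\mathbf a_j^{(k)}\|\le\alpha_{k\ell},\qquad |\langle\mathbf a_i^{(\ell)},\mathbf B\mathbf a_j^{(k)}\rangle|\le\|\mathbf B\mathbf a_j^{(k)}\|\,t(N^{\gamma+2},d_\ell)$$

fails with probability at most $N^{-\gamma-2+o(1)}$. If both hold, (4) bounds the noiseless absolute inner product by $(1-\eta)t^*$. Since $\delta=o(t^*)$, a union bound shows that $G$ has a false connection with probability at most $N^{-\gamma+o(1)}$.

**Step 3: conclusion.** If there are no false connections, $G$ restricted to $\mathcal X_\ell$ is the $q$-nearest neighbor graph of $\mathcal X_\ell$ alone. That graph contains the $q_0$-nearest neighbor graph, so Lemma 1(a) and a union bound give (5).

Conversely, success requires that the $q$-nearest neighbor graphs of all the $\mathcal X_\ell$ be connected, and these graphs are independent. The bound of Theorem 2 follows from Lemma 1(b) and $\prod_\ell(1+x_\ell)\ge1+\sum_\ell x_\ell$. The probability of clipping is absorbed because $\sum_\ell\Phi_q(n_\ell,d_\ell)$ lies between two fixed powers of $N$. The corollary is deduced in Appendix D. ∎

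## Appendix B: Proof of Lemma 1(a)

Write $t_b=t(n^b,d)$ and $K=q^2$. Define $\tau_0$ by $\psi(\tau_0)=(\log n)^2/n$, and set

$$\tau=\tau_0-2\delta,\qquad p=\psi(\tau),\qquad\Delta=2np.$$

By Appendix E,

$$\tau=t+o(t),\qquad p=n^{-1+o(1)},\qquad\Delta=n^{o(1)}. \tag{10}$$

Let $C(\mathbf a)=\{\mathbf z:|\langle\mathbf z,\mathbf a\rangle|\ge\tau\}$. Let $\Gamma$ be the graph that joins points $i\ne j$ when $\mathbf a_j\in C(\mathbf a_i)$. We keep these parameters for samples of any size $n'=n+O(1)$.

Call a sample *regular* if $\Gamma$ has maximum degree at most $\Delta$ and each $i$ has at least $\log n$ indices $j\neq i$ with $|\langle\mathbf a_i,\mathbf a_j\rangle|\ge\tau_0$. By Chernoff's bound, the sample is regular w.o.p. In a regular sample, every arc has similarity at least $\tau_0-\delta$ by (9), so $H_{n'}\subseteq\Gamma$. This inclusion survives the deletion of a bounded number of points.

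Call $\mathbf a,\mathbf b$ *separated* if $|\langle\mathbf a,\mathbf b\rangle|\le t_{2K+3}$. Call a sample *good* if it is regular and all its pairs are separated. A sample is good with probability $1-O(n^{-2K})$.

Two geometric facts are proven in Appendix E. First, there is a constant $c\in(0,1/4]$ such that

$$\mu(C(\mathbf a)\cap C(\mathbf b))\le pn^{-c}\qquad\text{for separated }\mathbf a,\mathbf b. \tag{11}$$

Set $\varepsilon=c/20$. Second, there is a constant integer $J\ge3$ such that, for each fixed $i\ge J$, all $\mathbf a,\mathbf b$, and independent $\mathbf z_1,\dots,\mathbf z_i\sim\mu$,

$$\mathrm P[\text{consecutive terms of }\mathbf a,\mathbf z_1,\dots,\mathbf z_i,\mathbf b\text{ are }\Gamma\text{-adjacent}]\le n^{-i-1+\varepsilon/2}. \tag{12}$$

For a vertex set $W$ and $v\notin W$, let $B_r(v,W)$ be the set of vertices that can be reached from $v$ by following at most $r$ arcs without entering $W$. Put $R=\lceil(\log n)^2\rceil$. A *trap* is a connected subgraph of $\Gamma$ with minimum degree at least $q$.

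**Lemma 2.** *For every constant $s_0$, the probability that the sample of size $n$ contains a trap with fewer than $s_0$ vertices is at most $n^{o(1)}\Phi_q$.*

**Lemma 3.** *There is a constant $s_0$ such that, for $n'\in\{n,n+2K\}$, the following holds with probability $1-O(n^{-2K})$. For all $W$ with $|W|\le2K$ and all $v\notin W$, either $|B_\infty(v,W)|<s_0$ or $|B_R(v,W)|>n^{1-\varepsilon}$.*

**Lemma 4.** *With $s_0$ from Lemma 3, the probability that $H_n$ is disconnected and there is no trap with fewer than $s_0$ vertices is $O(n^{-K/2})$.*

Since $n^{-K/2}\le\Phi_q$, Lemmas 2 and 4 imply Lemma 1(a).

### B.1 Proof of Lemma 2

The sharp threshold comes from the following inequality, which is an equality for $j+1$ vectors with all pairwise inner products equal to $u$.

**Lemma 5.** *Let $u\in(0,1)$ and $j\ge1$. Let $F$ be a connected graph on $s\ge2$ vertices, of which all but at most one have degree at least $j$. Attach unit vectors $\mathbf b_v$ to the vertices so that $|\langle\mathbf b_v,\mathbf b_w\rangle|\ge u$ on every edge. Then their Gram determinant is at most $D_j(u)(1-u^2)^{s-j-1}$.*

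*Proof.* Appending a vector multiplies the Gram determinant by its squared distance from the span of the previous vectors. This factor is at most $1-u^2$ if the new vertex is adjacent to a previous one. This proves the case $j=1$. It also shows that it suffices to prove the bound for some connected induced subgraph.

Let $j\ge2$ and proceed by induction. If $F$ has a cut vertex, it has at least two end blocks. One of them contains the exceptional vertex at most as its cut vertex, and this block satisfies the hypothesis. So we may assume that $F$ has no cut vertex.

Choose a vertex and $j$ of its neighbors, with vectors $\mathbf b_0$ and $\mathbf b_1,\dots,\mathbf b_j$. Change signs so that $\langle\mathbf b_0,\mathbf b_i\rangle\ge u$. We claim that one of these $j+1$ vectors has squared distance at most

$$h(u):=\min_x\big\{1-2xju+x^2j(1+(j-1)u)\big\}=1-\frac{ju^2}{1+(j-1)u}=\frac{D_j(u)}{D_{j-1}(u)}$$

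from the span of the others.

If the average inner product over pairs from $\mathbf b_1,\dots,\mathbf b_j$ is at most $u$, then $\|\mathbf b_0-x\sum_{i\ge1}\mathbf b_i\|^2\le h(u)$ at the minimizer $x>0$. Otherwise, the average $r$ over pairs from all $j+1$ vectors is at least $u$, and

$$\frac1{j+1}\sum_{v=0}^j\Big\|\mathbf b_v-x\sum_{w\ne v}\mathbf b_w\Big\|^2=1-2xjr+x^2j(1+(j-1)r).$$

The minimum over $x$ is $h(r)\le h(u)$, because $h$ is decreasing. This proves the claim.

Delete the vertex given by the claim. The remaining graph is connected and satisfies the hypothesis for $j-1$. The determinant is therefore at most $h(u)D_{j-1}(u)(1-u^2)^{s-j-1}$, as required. ∎

The Gram determinant $T$ of $s$ independent uniform unit vectors is a product of independent $\mathrm{Beta}((d-i)/2,i/2)$ variables, $i=1,\dots,s-1$, namely the successive squared distances. Fix $\zeta\in(0,1)$. By Stirling's formula, the moment of order $-(1-\zeta)d/2$ of the $i$th factor tends to $\zeta^{-i/2}$. Markov's inequality gives $\mathrm P[T\le y]=O(y^{(1-\zeta)d/2})$.

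By Lemma 5, a trap on $s$ vertices has $T\le y:=D_q(\tau)(1-\tau^2)^{s-q-1}$. By Appendix E, $y^{d/2}=\Phi_qn^{-s+o(1)}$. Such a trap therefore exists with probability at most

$$n^{s+o(1)}(\Phi_qn^{-s})^{1-\zeta}\le\Phi_q\,n^{O(\zeta)+o(1)}.$$

Sum over $s<s_0$ and let $\zeta\to0$. ∎

### B.2 Proof of Lemma 3

Write $H=H_{n'}$. We show that the sets reached from $v$ span few edges, which forces them to keep growing.

**Step 1: small connected sets.** We claim that, for a large constant $s_0$ and with probability $1-O(n^{-2K})$, every set $S$ that is connected in $H$ and has $s_0\le|S|\le n^{c/2}$ spans at most $1.1|S|$ edges of $H$.

Suppose that the sample is good and that $S$, of size $s$, violates this bound. List $S$ from an arbitrary first vertex. At each step, append a vertex with at least two listed $H$-neighbors if one exists, and call it *special*. Otherwise, append a vertex with exactly one listed neighbor.

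Apart from the first two, the earlier neighbors of a special vertex were appended while it was eligible, so they are special too. If there are $g$ special vertices, they span at most $qg$ edges, because each has only $q$ outgoing arcs. Hence $S$ spans at most $s+(q+1)g$ edges. It follows that $g\ge g_0:=\lceil s/(10(q+1))\rceil$.

Thus $\Gamma$ contains a rooted tree on $s$ vertices in which $g_0$ vertices have a second parent, with the whole parent relation acyclic. There are at most $\binom{n'}{s}s^{s-1}2^ss^{g_0}$ such structures. Expose parents before children and use (11). Each structure then occurs with separated parents with probability at most $p^{s-1}n^{-cg_0}$. The total is at most

$$p^{-1}(2en'p)^sn^{-cg_0/2}\le n\big(n^{o(1)-c/(20(q+1))}\big)^s .$$

The sum over $s\ge s_0$ is $O(n^{-2K})$ if $s_0$ is large. We also take $s_0\ge13K$.

**Step 2: distant layers.** Fix $v$ and $W$. Write $B_r=B_r(v,W)$, with $B_{-1}=\emptyset$, and call $B_r\setminus B_{r-1}$ *layer $r$*. A vertex in layer $r$ is *defective* if it has at least two $\Gamma$-neighbors in $B_r$. We claim that w.o.p. the following implication holds for all $v$, $W$, and $r\le R$. If the sample is good and $|B_r|\le n^{1-\varepsilon}$, then

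$$\text{layer }r+J\text{ has at most }n^{o(1)}(1+|B_r|n^{-\varepsilon/2})\text{ defective vertices.} \tag{13}$$

There are polynomially many triples $(v,W,r)$, so it suffices to treat one. Condition on the index sets $B_0,\dots,B_r$ and on the points indexed by $B_r\cup W$. Call the other points *fresh*. For $x\in B_{r-1}$, let $\kappa_x$ be the $q$th largest similarity between $x$ and the other points of $B_r\cup W$. The conditioning restricts the fresh points only by requiring each to avoid

$$\mathcal E=\bigcup_{x\in B_{r-1}}\{\xi:\kappa(\xi_x,\xi)\ge\kappa_x\}.$$

So the fresh points are independent, with law $\nu$ conditioned on the complement of $\mathcal E$. If the sample is regular, all $\kappa_x\ge\tau_0-\delta$, and hence $\nu(\mathcal E)\le|B_r|p$. We therefore need only consider conditionings with $|B_r|\le n^{1-\varepsilon}$ and $\nu(\mathcal E)\le1/2$. Each fresh point then has density at most $2$ with respect to $\nu$.

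A *witness* is a walk $x_0,x_1,\dots,x_{i+1}$ in $\Gamma$ with $J\le i\le2J$, in which $x_0\in B_r$, the vertices $x_1,\dots,x_i$ are distinct and fresh, and one of the following holds:

- $x_{i+1}\in B_r$;
- $x_{i+1}\in\{x_1,\dots,x_{i-2}\}$, and $x_{i+1}$ is separated from $x_{i-1}$.

Apply (12) to the first kind. For the second kind, expose $x_i$ last and apply (11). The conditional expected number $\lambda$ of witnesses satisfies

$$\lambda\le\sum_{i=J}^{2J}(2n')^i\big(|B_r|^2n^{-i-1+\varepsilon/2}+i|B_r|p^in^{-c}\big)=O(|B_r|n^{-\varepsilon/2}).$$

By independence, $M$ witnesses with disjoint sets of fresh vertices exist with probability at most $\lambda^M/M!$. For $M=\lceil e^2\lambda+(\log n)^2\rceil$, this is at most $e^{-(\log n)^2}$. So w.o.p. a maximal disjoint family has fewer than $M$ members. In a regular sample, every fresh vertex of every witness is within $\Gamma$-distance $2J$ of this family, so there are at most $2JM(\Delta+1)^{2J}$ such vertices.

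It remains to show that, in a good sample, each defective vertex $x$ in layer $r+J$ is one of them. Fix a breadth-first tree from $v$. Let $x_0,\dots,x_J=x$ be the tree path from layer $r$ to $x$. Continue from $x$ to a $\Gamma$-neighbor in $B_{r+J}$ other than $x_{J-1}$. Then follow tree parents, stopping as soon as the walk is in $B_r\cup\{x_1,\dots,x_{J-1}\}$. The resulting walk is a witness. This proves (13).

**Step 3: growth.** Assume that the sample is good and that the conclusions of Steps 1 and 2 hold. Let $r<R$ and $s_0\le|B_r|\le n^{1-\varepsilon}$. Let $S$ consist of $B_r$ and all heads of arcs starting in $B_r$. Then $B_{r+1}\subseteq S\subseteq B_{r+1}\cup W$. The set $S$ is connected in $H$ and spans at least $q|B_r|/2\ge1.5|B_r|$ edges.

It also spans at most $1.1|S|$ edges. For $|S|\le n^{c/2}$, this is Step 1. For larger $S$, assign each edge inside $B_{r+1}$ to an endpoint whose layer is deepest. A defective vertex receives at most $\Delta$ edges, and any other vertex at most one. At most $2K\Delta$ edges meet $W$, and the first $J$ layers have $O(1)$ vertices. Summing (13) over the other layers bounds the number of edges by

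$$|S|+n^{o(1)}(1+|S|n^{-\varepsilon/2})\le1.1|S|.$$

Consequently, $|B_{r+1}|\ge\frac{15}{11}|B_r|-2K\ge1.2|B_r|$. If $|B_\infty|\ge s_0$, then $|B_{s_0}|\ge s_0$, and the sets grow geometrically until their size exceeds $n^{1-\varepsilon}$. This happens before step $R$. ∎

### B.3 Proof of Lemma 4

We add $K$ pairs of independent *new* points to the $n$ *old* points and write $H=H_{n+2K}$. An edge of $H$ between old points is also an edge of $H_n$. We show that if $H_n$ is disconnected, the new points have a substantial chance of forming a bottleneck of $H$. On the other hand, $H$ can have only few bottlenecks.

**Step 1: bottlenecks are rare.** Consider a tuple $(w_1,w_1',\dots,w_K,w_K')$ of distinct vertices, with underlying set $W$, such that each $w_iw_i'$ is an edge of $H$. Call it a *gate* for the vertex sequence $(x_1,y_1,\dots,x_K,y_K)$ if, for every $i$:

- (G1) every path in $H$ from $x_i$ to $y_i$ meets $W$;
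- (G2) some such path has at most $2R+3$ edges and avoids $W\setminus\{w_i,w_i'\}$.

In a regular sample, each sequence has at most $((2R+4)2K\Delta)^K=n^{o(1)}$ gates. To see this, determine the pairs of a gate one at a time. Let $i$ be the least index of a pair not yet determined. By (G2), some path from $x_i$ to $y_i$ with at most $2R+3$ edges avoids the determined pairs. Take the lexicographically first such path. By (G1), it contains a vertex of an undetermined pair. There are at most $(2R+4)\cdot2K\cdot\Delta$ choices for this vertex, its position in the tuple, and its partner.

Call a tuple *critical* if it is a gate for at least $n^{2K(1-\varepsilon)}$ sequences. By double counting, a regular sample has at most $n^{2K\varepsilon+o(1)}$ critical tuples. By exchangeability,

$$\mathrm P[\text{the enlarged sample is regular and the tuple of new points is critical}]\le n^{-2K+2K\varepsilon+o(1)}. \tag{14}$$

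**Step 2: properties of the old sample.** We use the bounded differences inequality [14]. If a function of $n$ independent variables changes by at most $b$ when one variable is altered, it exceeds its mean by $x$ with probability at most $e^{-2x^2/(nb^2)}$.

Let $\mathcal C$ be the set of old vertices within distance $s_0$ of a cycle of length at most $s_0$, in the graph $\Gamma$ on the old points. Consider the maximum number of vertex-disjoint cycles of length at most $s_0$, each with pairwise separated points. By (11), its mean is at most $n^{1-c+o(1)}$, and altering one point changes it by at most $1$. So w.o.p. it is at most $n^{1-c+o(1)}+n^{2/3}$. In a good sample, every short cycle meets a maximum family, and the degree bound gives

$$|\mathcal C|\le n^{1-c/2}. \tag{15}$$

Next, let $f(\mathbf z)$ count the old points $j$ with $|\langle\mathbf z,\mathbf a_j\rangle|\ge t_{1+2\varepsilon}-2\delta$, and let $Y=\int f1_{\{f\ge2\}}\,d\mu$. Since $\psi(t_{1+2\varepsilon}-2\delta)=n^{-1-2\varepsilon+o(1)}$, we have $\mathbb EY\le n^{-4\varepsilon+o(1)}$, and altering one point changes $Y$ by at most $1/n$. Hence w.o.p.

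$$Y\le\mathbb EY+n^{-1/3}\le n^{-4\varepsilon+o(1)}. \tag{16}$$

Let $\mathcal D$ be the event of Lemma 4, intersected with the event that the old sample is good and satisfies (15), (16), and the conclusion of Lemma 3. It suffices to prove $\mathrm P[\mathcal D]=O(n^{-K/2})$.

Fix an old sample in $\mathcal D$. Let $A$ be a component of $H_n$, and let $A'$ be the set of the other old vertices. Each set $B_\infty(v,\emptyset)$ spans a trap, so it has at least $s_0$ vertices. Lemma 3 then gives $|A|,|A'|>n^{1-\varepsilon}$.

Let $V$ be the set of points $\xi$ whose most similar old point lies in $A$. If $|\langle\mathbf a,\mathbf a_j\rangle|\ge t_{1+2\varepsilon}$ and $f(\mathbf a)=1$, then by (9) the old point most similar to $\xi=(\mathbf a,e)$ is $j$. Therefore

$$\min\{\nu(V),1-\nu(V)\}\ge n^{1-\varepsilon}\psi(t_{1+2\varepsilon})-Y\ge n^{-4\varepsilon}. \tag{17}$$

**Step 3: a close pair often straddles the cut.** Call a pair $(\xi,\xi')$ *close* if $\langle\mathbf a,\mathbf a'\rangle\in[t_{1+5\varepsilon},t_2]$. Two independent points are close with probability $n^{-1-5\varepsilon+o(1)}$. Let $\mathrm P^*$ denote their law conditioned on being close. Under $\mathrm P^*$, each point has law $\nu$. The angle between $\mathbf a$ and $\mathbf a'$ lies in $[\theta_0,\pi/2]$ for a constant $\theta_0>0$.

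Let $\phi(\theta)$ be the probability that exactly one point of a uniformly rotated pair at angle $\theta$, with independent marks, lies in $V$. If $\theta\le\pi/2$ and $\theta'\le2\theta$, there is a spherical triangle with sides $\theta,\theta,\theta'$. Rotating it uniformly and attaching independent marks shows that $\phi(\theta')\le2\phi(\theta)$. A bounded number of such steps gives $\sup\phi\le C\phi(\theta)$ for all $\theta\in[\theta_0,\pi/2]$. Since $2\nu(V)(1-\nu(V))$ is an average of $\phi$, symmetry and (17) yield a constant $c'>0$ with

$$\mathrm P^*[\xi\in V,\ \xi'\notin V]\ge c'n^{-4\varepsilon}. \tag{18}$$

Expose the new pairs one after another. Let $F$ consist of $\mathcal C$, the new points already exposed, and their old $\Gamma$-neighbors. Call the next pair $(\xi,\xi')$ *successful* if it is close, $\xi\in V$, $\xi'\notin V$, and:

1. no old point $j$ has $|\langle\mathbf a,\mathbf a_j\rangle|\ge t_{1+5\varepsilon}-2\delta$;
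2. neither point has a $\Gamma$-neighbor in $F$, and each has at most $\sqrt n$ old $\Gamma$-neighbors;
3. the two points have no common old $\Gamma$-neighbor.

Suppose that all earlier pairs were successful, so that $|F|\le2n^{1-c/2}$. Under $\mathrm P^*$, condition 1 fails with probability at most $n^{-5\varepsilon+o(1)}$. Condition 2 fails with probability at most $2|F|p+2\sqrt n\,p\le n^{-10\varepsilon+o(1)}$. Given $\mathbf a$, the vector $\mathbf a'$ has density at most $n^{1+5\varepsilon+o(1)}$ with respect to $\mu$. So by (11), condition 3 fails with probability at most

$$n\big(\psi(t_{2K+3})+p\cdot pn^{-c}\cdot n^{1+5\varepsilon+o(1)}\big)=n^{-15\varepsilon+o(1)}.$$

All three probabilities are negligible compared with (18). Hence, given any old sample in $\mathcal D$, all $K$ pairs are successful with probability at least

$$n^{-K(1+9\varepsilon)-o(1)}. \tag{19}$$

**Step 4: successful pairs form a critical tuple.** Assume that all pairs $(w_i,w_i')$ are successful, and that the enlarged sample is regular and satisfies the conclusion of Lemma 3. Let $W$ be the set of new vertices.

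By (9) and conditions 1 and 2, the point most similar to $w_i$ is $w_i'$. So $w_iw_i'$ is an edge of $H$. Each new point has only one new $\Gamma$-neighbor, so it has an arc to its most similar old point. This gives arcs $w_i\to v_i\in A$ and $w_i'\to v_i'\in A'$. By condition 2, $v_i,v_i'\notin\mathcal C$.

Suppose that $|B_\infty(v_i,W)|<s_0$. Since $v_i\notin\mathcal C$, this set induces a tree in $\Gamma$. Some vertex of the tree has at most one neighbor in it. As $q\ge3$, that vertex has at least two arcs into $W$. But by conditions 2 and 3, no old vertex has two new $\Gamma$-neighbors. This contradiction and Lemma 3 give $|B_R(v_i,W)|>n^{1-\varepsilon}$. The same holds for $v_i'$.

No edge of $H$ joins $A$ to $A'$, so $B_R(v_i,W)\subseteq A$ and $B_R(v_i',W)\subseteq A'$. Take any $x_i\in B_R(v_i,W)$ and $y_i\in B_R(v_i',W)$. Then (G1) holds, and the path through $v_i,w_i,w_i',v_i'$ verifies (G2). The tuple of new points is therefore critical.

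Comparing (14) and (19), we obtain

$$\mathrm P[\mathcal D]\,n^{-K(1+9\varepsilon)-o(1)}\le n^{-2K+2K\varepsilon+o(1)}+O(n^{-2K}).$$

Thus $\mathrm P[\mathcal D]\le n^{-K(1-11\varepsilon)+o(1)}$, which is $O(n^{-K/2})$ because $\varepsilon\le1/80$. ∎

## Appendix C: Proof of Lemma 1(b)

We keep the definitions from the beginning of Appendix B, which do not require $q\ge3$. Let $Z$ be the number of components of $H_n$ with $q+1$ vertices. We show that

$$\mathbb EZ\ge n^{-o(1)}\Phi_q\qquad\text{and}\qquad\operatorname{Var}Z\le n^{o(1)}\mathbb EZ.$$

The lemma then follows from $\mathrm P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$.

**Step 1: forming a clique.** Fix $\zeta\in(0,1)$, and put $u=t_{1+\zeta}$ and $Q=\{1,\dots,q+1\}$. Let $\mathcal Q$ be the event that $\langle\mathbf a_i,\mathbf a_j\rangle\in[u,u+d^{-1/2}]$ for all distinct $i,j\in Q$.

The off-diagonal entries of the Gram matrix $\mathbf G$ of these vectors have density proportional to $(\det\mathbf G)^{(d-q-2)/2}$ [16, Sec. 5.1]. Since $\det\mathbf G\le1-\max_{i\ne j}G_{ij}^2$, the normalizing integral is $O(d^{-q(q+1)/4})$. The cube defining $\mathcal Q$ has volume $d^{-q(q+1)/4}$. On it, the partial derivatives $2(\mathbf G^{-1})_{ij}$ of $\log\det\mathbf G$ are $O(t)$, and $d\cdot t\cdot d^{-1/2}=o(\log n)$. Hence

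$$\mathrm P[\mathcal Q]\ge D_q(u)^{d/2}n^{-o(1)}\ge D_q(t)^{d/2}n^{-O(\zeta)-o(1)}. \tag{20}$$

**Step 2: isolating it.** Condition on $\mathcal Q$. By (20), the sample is still regular w.o.p. Each point of $Q$ still has law $\nu$, and the points outside $Q$ are independent of those in $Q$.

Let $I$ be the set of outside points with an arc into $Q$. An arc into $j\in Q$ survives the deletion of $Q\setminus\{j\}$. The remaining sample is i.i.d., so $j$ has expected in-degree $q$ in it. Thus $\mathbb E|I|\le q(q+1)$, and $|I|\le M:=2q(q+1)$ with probability at least $1/2$.

With probability $1-o(1)$, no outside point $i$ has $|\langle\mathbf a_i,\mathbf a_j\rangle|\ge u-2\delta$ for any $j\in Q$. In that case, all arcs from $Q$ stay in $Q$, and all outside points are separated from the points of $Q$. By (11), the probability that this happens and two outside $\Gamma$-neighbors of $Q$ are $\Gamma$-adjacent is $O((np)^2n^{-c})=o(1)$.

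So with probability at least $1/3$, the sample is regular, $|I|\le M$, all arcs from $Q$ stay in $Q$, and no two outside $\Gamma$-neighbors of $Q$ are $\Gamma$-adjacent. Deleting $I$ then makes $Q$ a component. Indeed, the remaining outside $\Gamma$-neighbors of $Q$ had no arcs into $I$, so their arcs are unchanged. By regularity, the other outside points cannot acquire arcs into $Q$.

Let $\pi_{n'}=\mathrm P[Q\text{ is a component of }H_{n'}\mid\mathcal Q]$. Every point of $I$ is $\Gamma$-adjacent to $Q$, so a union bound over $I$ gives

$$\frac13\le\sum_{i=0}^M\big(n(q+1)p\big)^i\pi_{n-i}.$$

Hence $\pi_{n-i}\ge n^{-o(1)}$ for some $i\le M$. Now add $i$ independent points. With conditional probability $1-o(1)$, none is $\Gamma$-adjacent to $Q$. If the resulting sample is regular, $Q$ remains a component. Thus $\pi_n\ge n^{-o(1)}$.

Since $\mathbb EZ\ge\binom n{q+1}\mathrm P[\mathcal Q]\pi_n$, letting $\zeta\to0$ in (20) proves the bound on the mean.

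**Step 3: the variance.** Let $Z^{(i)}$ be the value of $Z$ after resampling point $i$. The Efron–Stein inequality [14] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$.

In a regular sample, the arcs from a vertex are determined by its $\Gamma$-neighborhood. So if both samples are regular, a component can be destroyed only if $i$ is within $\Gamma$-distance $2$ of it before or after resampling. Let $Y_i$ be the number of components counted by $Z$ for which this occurs, and set $Y_i=0$ if either sample is irregular. Then $Y_i\le2(\Delta+1)^2$ and

$$\sum_i\mathbb EY_i\le(q+1)\big((\Delta+1)^2+n(\Delta+1)p\big)\mathbb EZ.$$

Irregular samples contribute less than any fixed power of $n$, while $\mathbb EZ\ge n^{-O(1)}$. Therefore $\operatorname{Var}Z\le n^{o(1)}\mathbb EZ$. ∎

## Appendix D: Proof of Corollary 1

Since $n=(1-t^2)^{-d/2}$, we have $\Phi_q=n^{-E_q(t)}$, where

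$$E_q(u)=\frac{\log D_q(u)}{\log(1-u^2)}-(q+1).$$

Note that $E_1\equiv-1$. For $q\ge2$, the numerator and denominator of the fraction vanish at $0$, and the ratio of their derivatives is

$$\frac{q(q+1)(1+u)}{2(1+qu)},$$

which is strictly decreasing. By the monotone form of l'Hôpital's rule, $E_q$ decreases strictly on $(0,1)$, from $(q+1)(q-2)/2$ to $-1$. In particular, $n^{-q^2/2}\le\Phi_q\le n$.

For $q\le2$, the function $E_q$ is negative on $(0,1)$. For $q\ge3$, it has a unique zero, and $E_q(u)=0$ is equivalent to (7). As $n^{1/d}=(1-t^2)^{-1/2}$, the two threshold statements follow from Theorems 1 and 2, or from their noisy versions under (8).

At $u=1/2$, the left-hand side of (7) exceeds the right-hand side for every $q\ge3$. So $u_q>1/2$, and (7) gives $1-u_q^2\le(q+1)(2/3)^q$. Consequently,

$$\beta_q^2=\frac{(1+u_q)^q}{1+qu_q}\sim\frac{2^q}{q+1}.$$

Finally, $E_q(u)\to\infty$ as $q\to\infty$ for each fixed $u\in(0,1)$. Taking $u=\sqrt{1-\Lambda^{-2}}$ and using monotonicity and (2) justifies the remark on $q_0$ after Theorem 1. ∎

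## Appendix E: Supplementary results

Throughout, $n\le\Lambda^d$, and $b$ ranges over a compact subset of $(0,\infty)$.

**Scales.** The function $b\mapsto t_b^2=1-e^{-2b(\log n)/d}$ is concave and vanishes at $0$. Hence $t_{\theta b}\ge\sqrt\theta\,t_b$ for $\theta\in[0,1]$. Since $(\log n)/d$ is bounded, $t_b$ is bounded away from $1$, and both $t_b$ and $\partial t_b/\partial b$ are of order $t\asymp\sqrt{(\log n)/d}$.

For $u=O(t)$ bounded away from $1$, the derivatives of $\log(1-u^2)$ and $\log D_q(u)$ are $O(t)$. Changing $u$ by $\zeta t$ within this range therefore changes $(1-u^2)^{d/2}$ and $D_q(u)^{d/2}$ by factors $n^{O(|\zeta|)}$.

**Caps.** For $\mathbf z\sim\mu$, the variable $1-\langle\mathbf z,\mathbf a\rangle^2$ has law $\mathrm{Beta}((d-1)/2,1/2)$. This law stochastically dominates $\mathrm{Beta}((d-1)/2,1)$, so

$$\psi(u)\le(1-u^2)_+^{(d-1)/2}. \tag{21}$$

The density of $|\langle\mathbf z,\mathbf a\rangle|$ at $x$ is of order $\sqrt d\,(1-x^2)^{(d-3)/2}$. Integrating over $[u,u+d^{-1/2}]$ and using $d^{-1/2}=o(t)$ gives a matching lower bound. Thus

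$$\psi(u)=n^{-b+o(1)}\qquad\text{whenever }u=t_b+o(t).$$

In particular, $\tau_0$ eventually lies between $t_{1-\zeta}$ and $t_{1+\zeta}$ for each fixed $\zeta>0$. This gives (10).

**Proof of (11).** Choose a constant $c\in(0,1/4]$ with $2(1+t_{2K+3})\le4/(1+2c)$. Separated vectors then satisfy $\|\mathbf a\pm\mathbf b\|^2\le4/(1+2c)$. If $\mathbf z\in C(\mathbf a)\cap C(\mathbf b)$, then $|\langle\mathbf z,\mathbf a\pm\mathbf b\rangle|\ge2\tau$ for one choice of sign. By (21) and Bernoulli's inequality, the intersection has measure at most

$$2\psi(\tau\sqrt{1+2c})\le2(1-\tau^2)^{(1+2c)(d-1)/2}=n^{-1-2c+o(1)}\le pn^{-c}.$$

**Proof of (12).** For $|r|<1$, let $\Pi_r(\mathbf a,\mathbf b)=(1-r^2)/\|\mathbf b-r\mathbf a\|^d$ be the Poisson kernel. As an integral operator on $L^2(\mu)$, it multiplies spherical harmonics of degree $j$ by $r^j$ [17, Ch. 5]. So the composition of $\Pi_r$ and $\Pi_{r'}$ is $\Pi_{rr'}$. Also, $\Pi_r\le(1-|r|)^{-d}$.

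If $\langle\mathbf a,\mathbf b\rangle\ge\tau$, then $\|\mathbf b-\tau\mathbf a\|^2\le1-\tau^2$. Hence

$$1_{\{\mathbf b\in C(\mathbf a)\}}\le(1-\tau^2)^{d/2-1}\big(\Pi_\tau+\Pi_{-\tau}\big)(\mathbf a,\mathbf b).$$

Composing $i+1$ copies bounds the probability in (12) by $n^{-i-1+o(1)}(1-\tau^{i+1})^{-d}$. By convexity,

$$-d\log(1-\tau^{i+1})\le-\tau^{i-1}d\log(1-\tau^2)=(2+o(1))\,\tau^{i-1}\log n.$$

Since $\tau$ is bounded away from $1$, a constant $J\geq 3$ with $\tau^{J-1}\le\varepsilon/8$ exists, and (12) follows. ∎
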